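\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{Gradient Descent Can Follow Every Low-dimensional Pattern\\ under the Squared Loss, but Not under Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{czarnecki} showed that any low-dimensional pattern can be drawn on an affine section of the loss surface of a large neural network. A single gradient step, however, leaves their section. We ask how far the result extends to sections to which the gradient is exactly tangent, so that training all the weights is the same as descending the pattern. We prove that: (i) under the squared loss, every smooth non-negative pattern is approximated on such a section, for a suitable dataset and a fully connected ReLU network; and (ii) under cross entropy, no pattern with two separate peaks is, whatever the dataset, width and depth. We also show that the positive result fails, at every network size, if (i) mini-batch gradients must be tangent as well, or (ii) the section must be the floor of a valley.
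\end{abstract}

\section{Introduction}

Low-dimensional sections of a loss surface are often read as maps of the terrain that an optimiser has to cross \citep{li}. \citet{skorokhodov} found sections that display arbitrary pictures, and \citet{czarnecki} explained this by letting a few first-layer biases act as the inputs of a universal approximator. Their theorems control the values of the loss on the section, but not its derivatives across it. In their first construction, for example, the derivative with respect to the output bias is non-zero wherever the pattern has a slope, so gradient descent leaves at once. Can every pattern be drawn on a section that gradient descent stays in?

The known subspaces of this kind mostly come from symmetries of the architecture, and reproduce the training of a smaller network \citep{fukumizu,simsek,chen}, or from symmetries shared with the data \citep{arjevani}. \citet{zhao} prove that symmetry accounts for all data-independent invariant manifolds of generic two-layer networks. A separate line of work makes gradient descent simulate algorithms, using specially wired networks \citep{abbe} or stop-gradient operations \citep{welper}. We know of no earlier result that realises arbitrary patterns on invariant sections of a standard network, or that excludes a pattern from them for all datasets and sizes.

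We give results of both kinds. With the squared loss, every pattern is possible in a plain ReLU network with no frozen or shared parameters. The dataset has to depend on the pattern, and we show that this is unavoidable. With cross entropy, one peak is possible and two are not. Finally, mini-batch training of a scalar-output network permits no peak at all, and the floor of a straight valley cannot have two strict minima.

\section{Invariant sections as universal approximators}

Let $L(\bt)=\frac1N\sum_i\ell(f_{\bt}(\mathbf{x}_i),y_i)$ be the training loss, as a function of all weights and biases. Samples may repeat. A \emph{ReLU network of depth $D$} consists of $D$ fully connected affine layers with ReLUs between them. A \emph{section} and its \emph{pattern} are
\[
\bt(\alpha)=\bt_0+\sum_{j=1}^z\alpha_j\bt_j,\qquad S(\alpha)=L(\bt(\alpha)),\qquad \alpha\in[0,1]^z,
\]
where $\bt_1,\dots,\bt_z$ are linearly independent. We write $V$ for their span and $P$ for the orthogonal projection onto $V$. The section is \emph{invariant} if, at each of its points, $L$ is differentiable and $\nabla L\in V$. It is \emph{kink-free} if no hidden pre-activation vanishes on it for any sample.

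We will make a network imitate regression with forms (homogeneous polynomials) in $z+1$ variables. Forms become arbitrary polynomials once one variable is held at $1$. Our first lemma chooses the data so that the gradient never moves that variable. It combines an augmented Lagrangian with the device of adding high even powers to obtain a sum of squares \citep{lasserre}. Throughout, $M=\binom{n+z}{z}$ is the number of monomials $X^\beta$ of degree $n$ in $X=(X_0,\dots,X_z)$.

\begin{lemma}\label{lem:pin}
Let $g(X_1,\dots,X_z)$ be a polynomial of degree at most $k$, where $k\ge1$, and let $n=2k$. There is a polynomial $E(X_1,\dots,X_z)$ with the following property. For every $\eta>0$ there are forms $h_1,\dots,h_m$ of degree $n$ in $X$ and numbers $y_1,\dots,y_m$ such that $\Lambda=\sum_i(h_i-y_i)^2$ satisfies
\[
\Lambda=g^2+\eta E\quad\text{and}\quad \partial\Lambda/\partial X_0=0\qquad\text{whenever }X_0=1 .
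\]
\end{lemma}

\begin{proof}
Let $G$ be the form of degree $n$ that equals $g$ on $X_0=1$. On this hyperplane $\partial(G^2)/\partial X_0$ has degree at most $2k=n$. Hence there is a form $H=\sum_\beta a_\beta X^\beta$ of degree $n$ with
\begin{equation}\label{eq:mult}
\partial(G^2)/\partial X_0+2nH=0\qquad\text{on }X_0=1 .
\end{equation}
Put $\Omega=\sum_{j=0}^zX_j^{2n}$. \citet{hurwitz} proved that $\sum_j\frac{\beta_j}{n}X_j^{2n}-X^{2\beta}$ is a sum of squares of forms whenever $|\beta|=n$, so $\Omega-X^{2\beta}$ is one too. By Lagrange's identity, so is $\|a\|^2\sum_\beta X^{2\beta}-H^2$. It follows that $\Omega-cX_0^{2n}-cH^2$ is a sum of squares of forms of degree $n$ for $c=1/(1+M\|a\|^2)$.

With $\delta=\sqrt{\eta c}$, the polynomial
\[
\Lambda=G^2+\Big(\delta H+\frac{X_0^n-1}{\delta}\Big)^2+\eta\big(\Omega-cX_0^{2n}-cH^2\big)+\delta^2\Big(X_0^n-\frac1c\Big)^2
\]
therefore has the required shape. Expanding gives
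\[
\Lambda=G^2+2H(X_0^n-1)+\delta^{-2}(X_0^n-1)^2+\eta\big(\Omega-2X_0^n+1/c\big).
\]
On $X_0=1$ this equals $g^2+\eta E$, where $E=\sum_{j\ge1}X_j^{2n}-1+1/c$. Its $X_0$-derivative there is $\partial(G^2)/\partial X_0+2nH+\eta(2n-2n)$, which vanishes by \eqref{eq:mult}.
\end{proof}

The second lemma carries out the imitation. Each variable is stored in many weights, and the data are arranged so that all the copies move together while every other parameter has zero gradient. Its first step uses a gated linear network in the sense of \citet{saxe}.

\begin{lemma}\label{lem:sim}
Let $\ell(p,y)$ be differentiable in $p\in\R$, with $\ell(-p,-y)=\ell(p,y)$. Given forms $h_1,\dots,h_m$ of degree $n\ge1$ and labels $y_1,\dots,y_m$, put
\[
F(u)=\frac1m\sum_i\ell\big(h_i(u_0^2,\dots,u_z^2),y_i\big),\qquad \kappa=4nM .
\]
There are a scalar-output ReLU network of depth $2n$, a finite dataset, a parameter vector $\bar\bt$, and orthogonal vectors $v_0,\dots,v_z$ of squared length $\kappa$, such that the following holds for all $u\in[-2,2]^{z+1}$. At $\bar\bt+\sum_ju_jv_j$ no hidden pre-activation vanishes, and
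\[
L=F(u),\qquad \nabla L=\frac1\kappa\sum_{j=0}^z\frac{\partial F}{\partial u_j}(u)\,v_j .
\]
\end{lemma}

\begin{proof}
Write $X_j=u_j^2$ and $h_i=\sum_\beta c_{i\beta}X^\beta$. Index the monomials by $\mathbb{Z}_M$, and spell each as a word of $n$ letters from $\{0,\dots,z\}$.

\emph{A gated linear network.} We use $M$ parallel chains $A\in\mathbb{Z}_M$, with nodes on levels $0,\dots,2n$.
\begin{itemize}
\item For $0\le l<n$, level $2l$ has one \emph{hub} $(A,l)$ per chain. The hubs on level $0$ are the inputs. Level $2n$ is a single output node, which serves as $(A,n)$ for every $A$.
\item For $1\le l\le n$, level $2l-1$ has the \emph{switches} $(A,l,j,\sigma)$, where $0\le j\le z$ and $\sigma=\pm1$.
\item The edge from $(A,l-1)$ to $(A,l,j,\sigma)$ has weight $u_j$, and the edge from that switch to $(A,l)$ has weight $\sigma u_j$. These are the \emph{live edges of type $j$}. There are $\kappa$ of them for each $j$.
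\item All other edges between consecutive levels have weight $0$. Each of them joins a hub $(A,l)$ with $l<n$ to a switch of a different chain.
\end{itemize}
A non-input node $U$ receives the weighted sum $t_U$ of the previous level. It outputs $s_U=t_U$ if it is on and $s_U=0$ if it is off. Hubs are always on.

There is one sample, with label $y_i$, for each choice of an index $i$, a shift $\tau\in\mathbb{Z}_M$, a rotation $\rho\in\mathbb{Z}_n$, and signs $e_{A,l}=\pm1$ for all $A$ and $0\le l<n$. Set $e_{A,n}=1$. In this sample, chain $A$ is given the monomial $X^\beta$ with index $A+\tau$, and $j_1,\dots,j_n$ denotes its word rotated cyclically by $\rho$. The input at $(A,0)$ is $e_{A,0}c_{i\beta}$. The switches of chain $A$ that are on are exactly
\[
(A,\,l,\,j_l,\,e_{A,l-1}e_{A,l}),\qquad 1\le l\le n .
\]
The signs telescope, so chain $A$ contributes $c_{i\beta}X^\beta$ to the output. The output is thus $h_i(X)$, and the mean loss is $F(u)$.

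\emph{Its gradient.} Let $d_U$ be the derivative of the sample's loss with respect to $t_U$. The derivative with respect to the weight of an edge $U\to U'$ is $s_Ud_{U'}$. Put $\ell_i'=\partial_p\ell(h_i(X),y_i)$, which does not depend on $\tau$, $\rho$ or $e$. At hubs other than the output,
\[
s_{(A,l)}=e_{A,l}\,c_{i\beta}X_{j_1}\cdots X_{j_l},\qquad d_{(A,l)}=e_{A,l}\,\ell_i'\,X_{j_{l+1}}\cdots X_{j_n}.
\]
At a switch, $s$ and $d$ involve only two signs, both from its own chain. So for an edge of weight $0$ at the hub $(A,l)$, the product $s_Ud_{U'}$ is $e_{A,l}$ times a quantity independent of $e_{A,l}$. Its mean is zero.

For the live edge into $(A,l,j,\sigma)$, the product is $\ell_i'c_{i\beta}X^\beta/u_j$ if the switch is on, and zero otherwise. (In the first case $\beta_j\ge1$, so $X^\beta/u_j$ is a monomial in $u$.) The monomial given to $A$ is uniformly distributed. Given $i$ and $\beta$, the switch is on with probability $\beta_j/(2n)$. Since $\partial X^\beta/\partial u_j=2\beta_jX^\beta/u_j$, the mean is
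\begin{equation}\label{eq:edge}
\frac1m\sum_i\ell_i'\,\frac1M\sum_\beta\frac{c_{i\beta}}{4n}\,\frac{\partial X^\beta}{\partial u_j}=\frac1\kappa\,\frac{\partial F}{\partial u_j}.
\end{equation}
For the live edge out of the same switch, the product and its mean are $\sigma$ times these.

\emph{A ReLU network.} Replace each node $U$ on levels $1,\dots,2n-1$ by a pair of neurons, and put $\pi_U=(1,-1)^\top/\sqrt2$. Input and output nodes remain single coordinates, with $\pi_U=1$. An edge $U\to U'$ of weight $\omega$ becomes the weight block $\omega\,\pi_{U'}\pi_U^\top$.

For each switch $U$, add an input coordinate $x_U$, equal to $3$ if $U$ is on and $1$ if it is off. Add to each hidden layer a \emph{relay} neuron that copies $x_U$ from the previous layer with weight $1$. Fix a constant $K$ larger than every $|t_U|$, over all samples and all $u\in[-2,2]^{z+1}$. Both neurons of a hidden hub have bias $K$. Both neurons of a switch $U$ have bias $-2K$, and weight $K$ from the copy of $x_U$ in the previous layer. Every remaining weight and bias is zero. The parameter vector is then $\bar\bt+\sum_ju_jv_j$, where $v_j$ consists of the unit-norm blocks $\pm\pi_{U'}\pi_U^\top$ on the live edges of type $j$. The $v_j$ are orthogonal, with squared length $\kappa$.

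Let $\mathbf{1}=(1,1)^\top$. Since $\pi_U\perp\mathbf{1}$, induction over the layers shows that the pair $U$ has pre-activations $t_U\pi_U+K\mathbf{1}$ when $U$ is on, and $t_U\pi_U-K\mathbf{1}$ when it is off. Both entries are positive in the first case and negative in the second, and relays are always positive. The output is therefore that of the gated network. By downward induction, the back-propagated error is $d_U\pi_U$ at the pair $U$ and zero at every relay. Indeed, a relay feeds only the next relay and possibly one pair, the latter with weights $K\mathbf{1}\perp\pi_U$.

Finally, add the mirror image of each sample, in which the level-$0$ hub inputs and the label are negated and the $x_U$ are kept. Mirroring preserves the loss, negates every $s_U$ and $d_U$, and leaves the offsets $K\mathbf{1}$ and the relays unchanged. Average the gradient over a sample and its mirror image. The result is zero for all biases, for all weights into a relay, and for all weights out of a relay or a coordinate $x_U$. On the block of an edge $U\to U'$ it is $s_Ud_{U'}\,\pi_{U'}\pi_U^\top$. Averaging over the samples and using \eqref{eq:edge} gives the formula for $\nabla L$.
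\end{proof}

Together, the two lemmas give our first main result.

\begin{theorem}\label{thm:main}
Under the squared loss, every low-dimensional pattern is approximated on an invariant section. Precisely, let $\T:[0,1]^z\to[0,\infty)$ be of class $C^r$ for an integer $r\ge0$, and let $\epsilon>0$. There are a scalar-output ReLU network, a finite dataset, a constant $\kappa>0$ and a kink-free section such that $\|S-\T\|_{C^r}\le\epsilon$ and
\begin{equation}\label{eq:tangent}
\nabla L(\bt(\alpha))=\frac1\kappa\sum_{j=1}^z\frac{\partial S}{\partial\alpha_j}(\alpha)\,\bt_j\qquad\text{for all }\alpha\in[0,1]^z .
\end{equation}
\end{theorem}

\begin{proof}
The substitution $X_j=(1+\alpha_j)^2$ is a diffeomorphism from $[0,1]^z$ to $[1,4]^z$. The function $\sqrt{\T+\epsilon/3}$ is $C^r$, and polynomials are dense in $C^r([1,4]^z)$. So there is a polynomial $g(X_1,\dots,X_z)$ with $\|g^2-\T\|_{C^r}\le2\epsilon/3$, the norm being taken in $\alpha$. Apply Lemma~\ref{lem:pin} with $\eta$ so small that $\|\eta E\|_{C^r}\le\epsilon/3$.

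Now apply Lemma~\ref{lem:sim} to the forms $\sqrt m\,h_i$ and labels $\sqrt m\,y_i$, so that $F(u)=\Lambda(u_0^2,\dots,u_z^2)$. Take $\bt_0=\bar\bt+\sum_{j=0}^zv_j$ and $\bt_j=v_j$ for $j\ge1$, which means $u_0=1$ and $u_j=1+\alpha_j$. On this section $S=g^2+\eta E$ and $\partial F/\partial u_0=0$, and \eqref{eq:tangent} follows.
\end{proof}

By \eqref{eq:tangent}, a gradient step of size $\gamma$ on all parameters is exactly the step $\alpha\mapsto\alpha-(\gamma/\kappa)\nabla S(\alpha)$. This holds for any step sizes, and likewise with momentum, for as long as $\alpha$ stays in the cube. Every critical point of the pattern is a critical point of the whole loss. No additive constant is needed, so if $\min\T=0$ the section contains a point within $\epsilon$ of the optimal loss, as in Theorem 2 of \citet{czarnecki}.

\begin{obs}
For $1$-Lipschitz patterns with values in $[1,2]$, uniform error $\epsilon\le1/3$ is reached at depth $O_z(1/\epsilon)$. This order is optimal for kink-free sections.
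\end{obs}

\begin{proof}
Here $\sqrt\T$ is Lipschitz in $X$. By Jackson's theorem, it is approximated to error $O_z(1/k)$ by a polynomial $g$ of degree $k$, and the construction has depth $4k$. Conversely, on a kink-free section at depth $D$, the pattern is a polynomial of degree at most $2D$. If it is within $\epsilon$ of $1+\operatorname{dist}(\alpha_1,6\epsilon\mathbb{Z})$, it crosses the level $1+3\epsilon/2$ at least $\lfloor1/(3\epsilon)\rfloor$ times along the first axis. Hence $2D\ge\lfloor1/(3\epsilon)\rfloor$.
\end{proof}

The theorems of \citet{czarnecki} hold for every dataset. For invariant sections this has to be given up.

\begin{obs}
For every dataset there is a smooth pattern that cannot be approximated on invariant sections under the squared loss, by networks of any size, even up to an additive constant.
\end{obs}

\begin{proof}
At an interior local maximum of $S$, invariance gives $\nabla L=0$. Since $L$ is convex in the last layer, that layer is optimal, and so does at least as well as predicting the mean label. Thus $S\le\operatorname{Var}(y)$ at this point, while $S\ge0$ everywhere. An interior bump taller than $\operatorname{Var}(y)$ is therefore excluded.
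\end{proof}

\section{Hidden convexity as an obstruction}

We now show that three natural extensions of Theorem~\ref{thm:main} are false, even when both the network and the dataset may be chosen freely.

A \emph{peak} of a continuous pattern $S$ is a non-empty compact set $B\subset(0,1)^z$ with $\max_BS>\max_{\partial B}S$. A peak survives small uniform perturbations, additive constants and positive rescaling. Ruling out peaks therefore rules out approximation as well as exact realisation.

In Lemma~\ref{lem:pin}, samples with very different outputs cancelled each other's gradients across the section. The softmax prevents this. For arrays $a,b\in(\R^q)^N$, let $\langle a,b\rangle=\frac1N\sum_ia_i\cdot b_i$. Let $\mathcal{L}(a)$ be the mean cross entropy of the logits $a$, with labels $y_i\in\{1,\dots,q\}$. It is convex, with gradient $r(a)=(\operatorname{softmax}(a_i)-\mathbf{e}_{y_i})_i$ for this inner product. The next lemma rests on the classical linear independence of exponentials of polynomials.

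\begin{lemma}\label{lem:decouple}
Let $p,g:\R^z\to(\R^q)^N$ be polynomial maps. If $\langle r(p(\alpha)),g(\alpha)\rangle=0$ for all $\alpha$ in a non-empty open set, then $\langle r(p(\alpha')),g(\alpha)\rangle=0$ for all $\alpha,\alpha'\in\R^z$.
\end{lemma}

\begin{proof}
For $\mathbf{k}\in\{1,\dots,q\}^N$, put $\Phi_{\mathbf{k}}=\sum_ip_{i,k_i}$ and $\Gamma_{\mathbf{k}}=\sum_i(g_{i,k_i}-g_{i,y_i})$. Clearing denominators gives
\[
N\prod_i\Big(\sum_ke^{p_{i,k}(\alpha')}\Big)\,\langle r(p(\alpha')),g(\alpha)\rangle=\sum_{\mathbf{k}}e^{\Phi_{\mathbf{k}}(\alpha')}\,\Gamma_{\mathbf{k}}(\alpha).
\]
Merge the terms whose exponents differ by a constant, and discard those whose coefficient is then zero. The right side becomes $\sum_{c\in\mathcal{C}}e^{\Phi_c(\alpha')}\Gamma_c(\alpha)$, where the $\Gamma_c$ are non-zero polynomials and $\Phi_c-\Phi_{c'}$ is non-constant for $c\ne c'$. For $\alpha'=\alpha$ this sum vanishes on an open set, and so everywhere, by analyticity.

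Suppose $\mathcal{C}$ is non-empty. Choose $w$ at which none of the leading homogeneous parts of the $\Gamma_c$ and the $\Phi_c-\Phi_{c'}$ vanishes, and let $\alpha=\alpha'=tw$ with $t\to\infty$. One exponent then exceeds all the others by at least a positive multiple of $t$, and its coefficient stays away from zero. So the sum cannot vanish. Hence $\mathcal{C}$ is empty, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ce}
Under cross entropy, the pattern of an invariant section never has two disjoint peaks. This holds for every ReLU network, dataset and number of classes, whether or not the section is kink-free.
\end{theorem}

\begin{proof}
Change coordinates linearly so that $\bt_1,\dots,\bt_z$ are orthonormal. The cube becomes a parallelepiped $R$. Let $f(\alpha)\in(\R^q)^N$ be the logits on the section.

For each sample and each on/off assignment of the neurons, every pre-activation is a polynomial in $\alpha$. Let $Q$ be the product of those of these finitely many polynomials that are not identically zero. By induction over the layers, near each point with $Q\neq0$ the map $f$ agrees with one of finitely many polynomial maps. We call a polynomial map $p$ a \emph{piece} if it agrees with $f$ on a non-empty open subset of $R$. There are finitely many pieces, and by continuity $f$ agrees with one of them at each point of $R$.

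Let $\Pi$ be the coordinate projection onto the last layer's weights and biases, and define
\[
\xi(\alpha)=\nabla_\alpha\tfrac12\|\Pi\bt(\alpha)\|^2,\qquad \partial_\xi=\xi\cdot\nabla_\alpha .
\]
Then $\sum_j\xi_j\bt_j=P\Pi\bt$. As $\xi$ is the gradient of a non-negative convex quadratic, its zero set $Z$ is a non-empty affine subspace, and every orbit of $\dot\alpha=\xi(\alpha)$ outside $Z$ is unbounded.

Scaling the last layer scales the logits. With invariance, this gives
\begin{equation}\label{eq:euler}
\langle r(f),f\rangle=\nabla L\cdot\Pi\bt=\nabla L\cdot P\Pi\bt=\partial_\xi S .
\end{equation}
On an open set where $f$ equals a piece $p$, we also have $\partial_\xi S=\langle r(p),\partial_\xi p\rangle$. Lemma~\ref{lem:decouple} with $g=p-\partial_\xi p$ therefore yields
\begin{equation}\label{eq:decoupled}
\big\langle r(p(\alpha')),\;p(\alpha)-\partial_\xi p(\alpha)\big\rangle=0\qquad\text{for all }\alpha,\alpha'\in\R^z .
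\end{equation}

\emph{The pattern is convex along orbits, in exponential time.} Apply $\partial_\xi$ to \eqref{eq:decoupled} in the variable $\alpha'$, and set $\alpha'=\alpha$. Writing $\mathbf{H}\succeq0$ for the Hessian of $\mathcal{L}$ at $p$, we obtain $\langle\mathbf{H}\partial_\xi p,p\rangle=\langle\mathbf{H}\partial_\xi p,\partial_\xi p\rangle\ge0$. Differentiating \eqref{eq:euler} now shows that, wherever $Q\ne0$,
\[
\partial_\xi^2S=\langle\mathbf{H}\partial_\xi p,p\rangle+\langle r(p),\partial_\xi p\rangle\ \ge\ \partial_\xi S .
\]
For an orbit segment $\alpha(s)$ in the interior of $R$, put $\psi(t)=S(\alpha(\log t))$. Then $t^2\psi''=\partial_\xi^2S-\partial_\xi S\ge0$ wherever $Q\neq0$. Orbits are analytic, so one that does not lie in $\{Q=0\}$ meets this set at isolated times. Since $\psi$ is differentiable at those times too, it is convex. Every other compact orbit segment in the interior is a uniform limit of such segments, so $\psi$ is convex in all cases.

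\emph{The top of each peak lies in $Z$.} Let $\alpha^*$ maximise $S$ over a peak $B$, and follow its orbit in both directions while it stays in the interior of $B$. There $\psi$ is convex and has an interior maximum, so it is constant. The orbit thus never reaches $\partial B$, where $S$ is smaller. It is bounded, so $\alpha^*\in Z$.

\emph{The pattern is constant on $Z\cap R$.} Let $p$ be a piece and $\alpha,\alpha'\in Z$. Since $\partial_\xi p=0$ on $Z$, convexity and \eqref{eq:decoupled} give
\[
\mathcal{L}(p(\alpha))\ge\mathcal{L}(p(\alpha'))+\langle r(p(\alpha')),p(\alpha)-p(\alpha')\rangle=\mathcal{L}(p(\alpha')).
\]
By symmetry, $\mathcal{L}\circ p$ is constant on $Z$. So the continuous function $S$ takes finitely many values on the convex set $Z\cap R$, and is constant there.

If $B_1$ and $B_2$ were disjoint peaks, the segment joining their tops would lie in $Z\cap R$ and cross $\partial B_1$. The value of $S$ at the crossing would equal $\max_{B_1}S$, a contradiction.
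\end{proof}

For instance, let $\T$ take values in $[0,1]$ and show two separate spots of height $1$ on a background of height $0$. Under cross entropy, every invariant section has uniform error at least $1/2$ from $\T$, which is the error of a constant. Under the squared loss, the error can be made arbitrarily small.

The proof uses only that the logits are continuous, piecewise polynomial in the parameters, and linear in the last layer. It therefore also covers convolutions, max-pooling, skip connections, and the scalar logistic loss, whose logits are $(f,0)$. The number two is sharp.

\begin{obs}
Under the logistic loss, an invariant section of any dimension can have one peak.
\end{obs}

\begin{proof}
Apply Lemma~\ref{lem:sim} with $\ell(p,y)=\log(1+e^{-yp})$, $m=n=1$, $h_1=X_1+\dots+X_z$ and $y_1=1$. Then $F$ does not depend on $u_0$, so the section $u_0=1$, $u_j=\alpha_j-\frac12$ is invariant. Its pattern is $\log\big(1+\exp(-\sum_j(\alpha_j-\frac12)^2)\big)$.
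\end{proof}

Next, the cancellations in Theorem~\ref{thm:main} involve the whole dataset. They cannot be arranged to survive the omission of an arbitrary single sample.

\begin{theorem}\label{thm:sgd}
A section that is invariant under mini-batch training has no peak. Precisely, take any model with a scalar output and an additive output bias, whose training outputs are differentiable in $\bt$ at the points of the section. Let $\ell(\cdot,y)$ be convex and $C^1$. If, for some batch size $1\le b<N$, every mini-batch gradient lies in $V$ at every point of the section, then $S$ has no peak.
\end{theorem}

\begin{proof}
Let $f_i$ and $\ell_i$ be the output and loss of sample $i$, and let $g_i=\partial_p\ell(f_i,y_i)$. The indicator vectors of the $b$-element subsets span $\R^N$, so each $\nabla\ell_i$ lies in $V$. Let $\mathbf{e}$ be the unit vector of the output bias and $w=P\mathbf{e}$. Then $\nabla\ell_i\cdot w=\nabla\ell_i\cdot\mathbf{e}=g_i$. If $w=0$, all the $g_i$ vanish and $S$ is constant.

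Otherwise, consider a line $\bt+sw$ within the section. Along it, $g_i\,df_i/ds=d\ell_i/ds=g_i$, so $df_i/ds=1$ wherever $g_i\ne0$. By convexity of $\ell$, the function $g_i$ is non-decreasing on every interval where it is non-zero. Being continuous, it is non-decreasing throughout. Thus each $\ell_i$, and hence $S$, is convex along every line parallel to $w$. The line through the top of a peak would meet its boundary on both sides at smaller values, which convexity forbids.
\end{proof}

Lastly, one might ask for the loss to be locally minimal across the section, and not merely stationary. Call the section a \emph{valley floor} if there is $\rho>0$ such that $L(\bt(\alpha)+\nu)\ge L(\bt(\alpha))$ for all $\alpha$ and all $\nu\perp V$ with $\|\nu\|\le\rho$. Here the obstruction comes from the well-known rescaling symmetry of ReLU networks \citep{dinh}, and no differentiability is needed.

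\begin{theorem}\label{thm:valley}
A pattern with two strict minima cannot be approximated on valley floors. Precisely, let $\T$ be continuous, with two strict local minima in $(0,1)^z$. There is $\epsilon>0$, depending only on $\T$, such that $\|S+a-\T\|_\infty\ge\epsilon$ for every constant $a$ and every valley floor. This holds for every ReLU network, output dimension, dataset and convex loss.
\end{theorem}

\begin{proof}
Take a small sphere $\Sigma$ around the higher of the two minima (either one, if they tie) that separates it from the other, and on which $\T$ exceeds both minimum values. Take closed balls $B_1,B_2\subset(0,1)^z$ around the two minima, on opposite sides of $\Sigma$, so small that
\begin{equation}\label{eq:pits}
\max_{B_1\cup B_2}\T<\min_\Sigma\T,\qquad \min_{B_i}\T<\min_{\partial B_i}\T\quad(i=1,2).
\end{equation}
For small $\epsilon$, any $S$ with $\|S+a-\T\|_\infty<\epsilon$ also satisfies \eqref{eq:pits}. Suppose such an $S$ is the pattern of a valley floor. The set $K_i$ of minimisers of $S$ over $B_i$ is compact and lies in the interior of $B_i$. The depth $D$ is at least $2$, since $S$ is not convex.

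Multiplying the activations of hidden layer $l$ by $e^{ls}$, and compensating in the last layer, preserves the output. So $L(e^{s\Delta}\bt)=L(\bt)$, where $\Delta$ is diagonal. Its entries are $1$ on the weights of hidden layers, $l$ on the biases of hidden layer $l$, $1-D$ on the output weights, and $0$ on the output biases.

Define an affine map $A_s$ of $\R^z$ by letting $\bt(A_s\alpha)$ be the orthogonal projection of $e^{s\Delta}\bt(\alpha)$ onto $\bt_0+V$. For small $|s|$ and all $\alpha\in K_i$, we have $A_s\alpha\in B_i$, and the valley property gives
\[
S(A_s\alpha)\le L(e^{s\Delta}\bt(\alpha))=S(\alpha).
\]
Hence $A_sK_i\subseteq K_i$. Fix a small $s>0$. The affine map $\frac12(A_s+A_{-s})$ sends the convex hull of $K_i$ into itself, so it has a fixed point $c_i\in B_i$ by Brouwer's theorem.

The vector $v=\bt(c_1)-\bt(c_2)\in V$ satisfies $P\cosh(s\Delta)v=v$. Therefore $v\cdot(\cosh(s\Delta)-I)v=0$, which forces $\Delta v=0$. So $\bt(c_1)$ and $\bt(c_2)$ differ only in the output biases, and $S$ is convex on the segment from $c_1$ to $c_2$. This segment crosses $\Sigma$, contradicting the first inequality of \eqref{eq:pits} for $S$.
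\end{proof}

\section{Conclusions}

We examined how much of the universality found by \citet{czarnecki} remains when gradient descent must stay in the section:
\begin{itemize}
\item under the squared loss, every pattern remains possible in a fully connected ReLU network with all parameters trained,
\item the dataset must then depend on the pattern,
\item under cross entropy, a pattern can have one peak but not two,
\item under mini-batch training with a scalar output, it can have none,
\item on the floor of a straight valley, it cannot have two strict minima.
\end{itemize}

Theorems~\ref{thm:ce} and~\ref{thm:sgd} allow the pattern to be approximate but require exact tangency, and they do not bound how fast training drifts away from a nearly invariant section. We also do not claim that the sections of Theorem~\ref{thm:main} attract nearby trajectories, or that they occur for natural data. Still, the results give a reason for care when moving between losses: the squared loss and cross entropy can display the same pictures, yet they differ in which of them gradient descent can follow exactly.

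\end{document}
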